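# A Short Analysis of Restarted Stochastic Gradient Methods for Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Xu, Lin, Liu and Yang proved two guarantees for restarted stochastic gradient methods on non-smooth min-max problems. For strongly-convex strongly-concave (SCSC) problems with bounded stochastic gradients, $O(1/\epsilon)$ iterations give duality gap $\epsilon$ with probability $1-\delta$, up to a factor $\log(\log(1/\epsilon)/\delta)$. For weakly-convex strongly-concave (WCSC) problems with bounded second moments, $\widetilde O(1/\epsilon^4)$ iterations give a nearly $\epsilon$-stationary point in expectation. We give short, self-contained proofs of both, for the same algorithms and parameters. The earlier proofs locate the best responses to the output of each stage. We instead move an arbitrary comparison point toward the start of the stage and apply the definition of strong concavity. A separate short argument shows that, under the same SCSC assumptions, a method without restarts has duality gap $O((1+\log(1/\delta))/T)$ with probability $1-\delta$.

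## 1 Introduction

We study **stochastic first-order methods** for the problem

$$\min_{x\in X}\max_{y\in Y} f(x,y), \tag{1}$$

in which $f$ is continuous but possibly non-smooth, and $X,Y$ are closed convex subsets of Euclidean spaces. Distributionally robust learning and AUC maximization both take this form.

For convex-concave $f$, stochastic gradient descent ascent reduces the duality gap at the rate $O(1/\sqrt T)$ [7]. Strong convexity improves the rate to $O(1/T)$ in minimization [3], and the main theorem of Yan et al. [11] extends this improvement to the duality gap of SCSC problems. Their method runs in stages, each confined to a ball. The standard analysis of a stage covers only comparison points in that ball, whereas the duality gap involves all comparison points.

The two proofs we know resolve this by showing that the best responses within the ball are interior, and hence global. In [11] this is done through four estimates of distances to the saddle point. The expanded version [12], which also allows sub-Gaussian gradients, uses a key lemma relating best responses to duality gaps, followed by an interiority lemma. **In this paper**, we remove that part of the argument. It is replaced by Lemma 3, which is the definition of strong concavity for an antisymmetric function. We use no saddle point, no best response and no restricted min-max problem. The other two ingredients, a regret bound and Azuma's inequality for vectors, are standard, and we prove both.

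For WCSC problems, [11] builds on the proximal scheme of Rafique et al. [10]. The proof outlined in [12] bounds the gap of each stage by distances to best responses, applies the key lemma, and needs a further lemma to reach stationarity. Hu et al. [4] later analyzed a single-loop method, under the extra assumption that $\nabla_y f$ is Lipschitz in $x$. **Here** Lemma 3, applied with weight $3/4$, cancels the distance terms and leaves a recursion that can be summed directly. Table 1 compares the arguments.

Table 1: How the standard bound for one stage is turned into convergence.

| Setting | Works | Intermediate steps |
|---|---|---|
| SCSC | [11] | Saddle point, four distance estimates, interiority of best responses |
| | [12] | Key lemma on best responses, interiority lemma |
| | This paper | Lemma 3 |
| WCSC | [12] | Key lemma on best responses, gap-to-stationarity lemma, summation |
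| | This paper | Lemma 3, summation |

Moving a comparison point along a segment is a familiar device for restricted gap functions [8], and the bound (7) below is a bound on a smoothed gap in the sense studied in [1]. Our contribution is to combine this device with antisymmetry, so that the gap of one stage is bounded directly by that of the previous stage.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_\Omega$ for projection onto $\Omega$, and $\mathcal B(x,R)$ for a closed ball. A function is $\mu$-strongly convex if it remains convex after subtracting $\frac\mu2\|\cdot\|^2$. It is $\rho$-weakly convex if it becomes convex after adding $\frac\rho2\|\cdot\|^2$.

Let $Z=X\times Y$. For $z=(x,y)$ and $w=(u,v)$ in $Z$, put

$$\Phi(z,w)=f(x,v)-f(u,y),\qquad \mathrm{Gap}(z)=\sup_{w\in Z}\Phi(z,w).$$

Then $\Phi(z,w)=-\Phi(w,z)$ and $\mathrm{Gap}(z)\ge\Phi(z,z)=0$. Let $P(x)=\sup_{y\in Y}f(x,y)$ on $X$, and $P=+\infty$ elsewhere.

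At an iterate $z_t$ the oracle returns $\mathcal G_{x,t}$ and $\mathcal G_{y,t}$. Given the past, their expectations are a subgradient of $f$ in $x$ and a supergradient in $y$. With $\mathrm E_t$ denoting this conditional expectation, set

$$g_t=(\mathcal G_{x,t},-\mathcal G_{y,t}),\qquad \Delta_t=\mathrm E_t[g_t]-g_t.$$

**Definition 1.** *A point is nearly $\epsilon$-stationary if it lies within $O(\epsilon)$ of some $p$ with $\mathrm{dist}(0,\partial P(p))\le\epsilon$.*

We use the assumptions of [11].

**Assumption 1.** *The initial point has duality gap at most $\epsilon_0$.*

**Assumption 2.** *$f$ is $\mu$-strongly convex in $x$ and $\lambda$-strongly concave in $y$. Almost surely, $\|\mathcal G_{x,t}\|\le B_1$ and $\|\mathcal G_{y,t}\|\le B_2$. We write $m=\min\{\mu,\lambda\}$.*

**Assumption 3.** *$f$ is $\rho$-weakly convex in $x$ and $\lambda$-strongly concave in $y$. Moreover, $\mathrm E_t\|\mathcal G_{x,t}\|^2\le M_1^2$ and $\mathrm E_t\|\mathcal G_{y,t}\|^2\le M_2^2$. We write $M=M_1^2/\rho+M_2^2/\lambda$.*

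We correct three misprints of [11] in agreement with [12]. The moment bounds are $M_i^2$. Theorem 2 bounds the squared distance to $\partial P$ by $\epsilon^2$. The stage length in (4) has $m^2$ in place of $\mu^2$, as in [12, Theorem 3]. The last change is necessary: if $X$ is a single point, then $\mu$ is arbitrary, and a stage of length one would be allowed.

## 3 Restarted Stochastic Gradient Methods without Best Responses

Both algorithms of [11] repeat the following inner loop, where $X'\subseteq X$ and $Y'\subseteq Y$ are closed convex sets containing $x_0$ and $y_0$.

> **Stage**$(z_0,X',Y',\gamma,\eta_x,\eta_y,T)$. For $t=0,\dots,T-1$, set
> $$x_{t+1}=\arg\min_{x\in X'}\Big\{\langle\mathcal G_{x,t},x\rangle+\tfrac1{2\eta_x}\|x-x_t\|^2+\tfrac\gamma2\|x-x_0\|^2\Big\},\qquad y_{t+1}=\Pi_{Y'}(y_t+\eta_y\mathcal G_{y,t}).$$
> Return $\bar z=\frac1T\sum_{t=0}^{T-1}z_t$.

**SCSC Problems.** Here $\gamma=0$, so both updates are projected gradient steps.

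> **Algorithm 1** (RSG-MM-1 of [11]). Start from the initial point $z^1$, with $R=R_1$ and $T=T_1$. For $s=1,\dots,S$:
> 1. Set $z^{s+1}=\mathrm{Stage}\big(z^s,\,X\cap\mathcal B(x^s,R),\,Y\cap\mathcal B(y^s,R),\,0,\eta_x,\eta_y,T\big)$.
> 2. Halve $\eta_x$, $\eta_y$ and $R^2$, and double $T$.
>
> Return $z^{S+1}$.

We begin with the two standard facts. The first is the regret bound for the inner loop (cf. [7]), stated for general $\gamma$ so that it serves both algorithms.

**Lemma 1.** *Let $h(x)=\frac\gamma2\|x-x_0\|^2$, and suppose $f+h$ is convex in $x$ and concave in $y$. Let $\hat\Phi(z,w)=\Phi(z,w)+h(x)-h(u)$. On every run of a stage, all $w\in X'\times Y'$ satisfy*

$$T\hat\Phi(\bar z,w)\le\Big(\frac1{2\eta_x}+\frac\gamma2\Big)\|u-x_0\|^2+\frac{\|v-y_0\|^2}{2\eta_y}+\sum_{t<T}\frac{\eta_x\|\mathcal G_{x,t}\|^2+\eta_y\|\mathcal G_{y,t}\|^2}2+\sum_{t<T}\langle\Delta_t,z_t-w\rangle. \tag{2}$$

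*Proof.* The point $x_{t+1}$ minimizes an $a$-strongly convex function, where $a=1/\eta_x+\gamma$. Compare its values at $x_{t+1}$ and $u$, and use $\langle\mathcal G_{x,t},x_t-x_{t+1}\rangle\le\frac{\eta_x}2\|\mathcal G_{x,t}\|^2+\frac1{2\eta_x}\|x_t-x_{t+1}\|^2$. This gives

$$\langle\mathcal G_{x,t},x_t-u\rangle+\tfrac\gamma2\|x_t-u\|^2+h(x_{t+1})-h(u)\le\tfrac a2\big(\|x_t-u\|^2-\|x_{t+1}-u\|^2\big)+\tfrac{\eta_x}2\|\mathcal G_{x,t}\|^2.$$

The same holds for $y$, with $-\mathcal G_{y,t}$ and $\gamma=0$. By the subgradient inequalities,

$$\Phi(z_t,w)\le\langle g_t+\Delta_t,z_t-w\rangle+\tfrac\gamma2\|x_t-u\|^2.$$

Add the three inequalities and sum over $t$. Since $h(x_0)=0$, we have $\sum_{t<T} h(x_t)\le\sum_{t<T} h(x_{t+1})$. Jensen's inequality for $\hat\Phi(\cdot,w)$ now gives (2). ∎

The second is Azuma's inequality for vectors. The statement and the use of $\cosh$ are from Pinelis [9].

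**Lemma 2.** *If $\zeta_0,\dots,\zeta_{T-1}$ are martingale differences in a Euclidean space with $\|\zeta_t\|\le b$, then $\|\sum_t\zeta_t\|\le b\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta$.*

*Proof.* Let $\Sigma_t=\sum_{i<t}\zeta_i$ and $\sigma=\|\Sigma_t\|$. Then $\|\Sigma_{t+1}\|^2\le\sigma^2+2\langle\Sigma_t,\zeta_t\rangle+b^2$. The right side lies in $[(\sigma-b)^2,(\sigma+b)^2]$, and its conditional mean is the midpoint. For $c>0$, the function $s\mapsto\cosh(c\sqrt s)$ is increasing and convex, by its power series. Hence

$$\mathrm E_t\cosh(c\|\Sigma_{t+1}\|)\le\tfrac12\big[\cosh c(\sigma-b)+\cosh c(\sigma+b)\big]=\cosh(c\sigma)\cosh(cb).$$

Thus $\mathrm E\cosh(c\|\Sigma_T\|)\le e^{Tc^2b^2/2}$, and $\Pr(\|\Sigma_T\|\ge\ell)\le2e^{Tc^2b^2/2-c\ell}$. Take $c=\ell/(Tb^2)$. ∎

The next inequality replaces the analysis of best responses.

**Lemma 3.** *Let $f$ be $\mu$-strongly convex in $x$ and $\lambda$-strongly concave in $y$, and write $|z|^2=\mu\|x\|^2+\lambda\|y\|^2$. For $z_0,z,w\in Z$, $\theta\in[0,1]$ and $w_\theta=z_0+\theta(w-z_0)$,*

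$$\theta\,\Phi(z,w)\le\Phi(z,w_\theta)+(1-\theta)\Big[\Phi(z_0,z)-\frac\theta2|w-z_0|^2\Big]. \tag{3}$$

*Proof.* Strong concavity of $\Phi(z,\cdot)$ says that $\Phi(z,w_\theta)\ge\theta\Phi(z,w)+(1-\theta)\Phi(z,z_0)+\frac{\theta(1-\theta)}2|w-z_0|^2$. Substitute $\Phi(z,z_0)=-\Phi(z_0,z)$. ∎

*Remark.* Take $z_0$ and $z$ to be the start and the output of a stage. Lemma 1 controls $\Phi(z,w_\theta)$ once $w_\theta$ is close to $z_0$, and $\Phi(z_0,z)$ is at most the old gap. So (3) bounds the new gap, however far away $w$ is.

**Theorem 1.** *Suppose Assumption 2 holds, and let $\tilde\delta\in(0,1)$. Consider a stage of Algorithm 1 with*

$$\eta_x=\frac{mR^2}{200B_1^2},\qquad\eta_y=\frac{mR^2}{200B_2^2},\qquad T\ge\frac{C}{m^2R^2}, \tag{4}$$

*where $C=\max\{2\cdot640^2(B_1+B_2)^2\ln(1/\tilde\delta),\ 16000\max\{B_1^2,B_2^2\}\}$. If $\mathrm{Gap}(z_0)\le mR^2/8$, then $\mathrm{Gap}(\bar z)\le mR^2/16$ with probability at least $1-\tilde\delta$.*

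*Proof.* Let $\beta=mR^2/16$, $r^2=3R^2/8$ and $B^2=B_1^2+B_2^2$.

*Points with $\|w-z_0\|\le r$.* The last sum in (2) is the inner product of $\sum_t\zeta_t$ with $(1,(z_0-w)/R)$, where

$$\zeta_t=\big(\langle\Delta_t,z_t-z_0\rangle,\ R\Delta_t\big).$$

These are martingale differences that do not depend on $w$. Since $\|\Delta_t\|\le2B$ and $\|z_t-z_0\|^2\le2R^2$, we have $\|\zeta_t\|^2\le12B^2R^2$. By (4),

$$\frac{2B^2\ln(2/\tilde\delta)}T\le\Big(\frac1{640^2}+\frac{2\ln2}{8000}\Big)m^2R^2\le\Big(\frac{mR}{75}\Big)^2.$$

Lemma 2 therefore gives $\frac1T\|\sum_t\zeta_t\|\le\sqrt{12}\,mR^2/75$ with probability at least $1-\tilde\delta$. We work on this event. The vector $(1,(z_0-w)/R)$ has squared norm at most $11/8$, and $T\min\{\eta_x,\eta_y\}\ge80/m$. So (2) yields, for all $w\in Z$ with $\|w-z_0\|\le r$,

$$\Phi(\bar z,w)\le\Big(\frac3{1280}+\frac1{200}+\frac{\sqrt{16.5}}{75}\Big)mR^2\le0.062\,mR^2\le\beta. \tag{5}$$

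*Points with $\|w-z_0\|>r$.* Take $\theta=r^2/\|w-z_0\|^2$. Then $\|w_\theta-z_0\|<r$, so (5) applies to $w_\theta$. Also $\frac\theta2|w-z_0|^2\ge mr^2/2=3\beta$, and $\Phi(z_0,\bar z)\le\mathrm{Gap}(z_0)\le2\beta$. By (3),

$$\theta\,\Phi(\bar z,w)\le\beta+(1-\theta)(2\beta-3\beta)=\theta\beta. \qquad ∎$$

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $0<\epsilon<\epsilon_0$ and $\delta\in(0,1)$. Set $S=\lceil\log_2(\epsilon_0/\epsilon)\rceil$, $\tilde\delta=\delta/S$, $R_1^2=8\epsilon_0/m$ and $T_1=\lceil C/(8m\epsilon_0)\rceil$, with step sizes as in (4). With probability at least $1-\delta$, Algorithm 1 returns a point with duality gap at most $\epsilon$. It uses fewer than $2T_1\epsilon_0/\epsilon$ iterations, which is $C/(4m\epsilon)$ up to the rounding of $T_1$.*

*Proof.* The parameter updates preserve (4). Apply Theorem 1 to each stage, conditionally on the earlier ones. Outside an event of probability at most $S\tilde\delta$, we get $\mathrm{Gap}(z^{s+1})\le2^{-s}\epsilon_0$ for all $s\le S$. There are $(2^S-1)T_1$ iterations, and $2^S<2\epsilon_0/\epsilon$. ∎

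*Remark.* A larger $R_1$ amounts to choosing a larger $\epsilon_0$. The count $C/(4m\epsilon)$ has the form given in [12], while [11] prints $C/(8m\epsilon)$. The smaller count also suffices, again up to rounding. This is immediate if $S=1$. If $S\ge2$, then $\ln(2/\tilde\delta)\le2\ln(1/\tilde\delta)$, so $1/75$ improves to $\sqrt2/640$ and (5) holds with $\beta/2$. The last step becomes $\theta\Phi(\bar z,w)\le\beta/2-(1-\theta)\beta\le\theta\beta/2$. Thus stage $S-1$ already reaches gap $\epsilon$, after fewer than $T_1\epsilon_0/\epsilon$ iterations.

This completes the proof of the main theorem of [11].

**WCSC Problems.** The second algorithm has a proximal term and no balls.

> **Algorithm 2** (RSG-MM-2 of [11]). Start from the initial point $z^1$, with $\gamma=2\rho$. For $k=1,\dots,K$, set $T_k=\lceil106(k+1)/3\rceil$ and
> $$z^{k+1}=\mathrm{Stage}\big(z^k,X,Y,\gamma,\tfrac2{\rho k},\tfrac2{\lambda k},T_k\big).$$
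> Return $x^\tau$, where $\tau$ is drawn independently and uniformly from $\{1,\dots,K\}$.

Stage $k$ works on $f(x,y)+\rho\|x-x^k\|^2$, which is $\rho$-strongly convex in $x$. Let $\Phi_k$ be the function $\Phi$ for this objective, and let $\Gamma_k=\sup_{w\in Z}\Phi_k(z^{k+1},w)\ge0$ be the gap at the end of the stage. We first bound $\Gamma_k$ and then sum over the stages.

**Lemma 4.** *Under Assumption 3, there are random variables $N_k$ with $\mathrm E N_k\le2M/k$ such that*

$$3\Gamma_k\le\Phi_k(z^k,z^{k+1})+4N_k. \tag{6}$$

*Proof.* Work in stage $k$, so that $z_0=z^k$ and $|z|^2=\rho\|x\|^2+\lambda\|y\|^2$. Let $(D_x,D_y)=\sum_t\Delta_t$. By Young's inequality, the last sum in (2) is at most

$$\sum_t\langle\Delta_t,z_t-z_0\rangle+\frac{\eta_x\|D_x\|^2+\eta_y\|D_y\|^2}2+\frac{\|u-x_0\|^2}{2\eta_x}+\frac{\|v-y_0\|^2}{2\eta_y}.$$

Insert this in (2), divide by $T_k$, and let $N_k$ collect the terms that do not involve $w$. The coefficients of $\|u-x_0\|^2$ and $\|v-y_0\|^2$ are $\rho(k+2)/(2T_k)$ and $\lambda k/(2T_k)$. Since $T_k\ge3(k+2)$,

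$$\Phi_k(z^{k+1},w)\le\tfrac16|w-z^k|^2+N_k\qquad\text{for all }w\in Z. \tag{7}$$

The iterates are Lipschitz functions of the stochastic gradients, hence square integrable, so $\langle\Delta_t,z_t-z_0\rangle$ has mean zero. Orthogonality of martingale differences gives $\mathrm E\|D_x\|^2\le T_kM_1^2$ and $\mathrm E\|D_y\|^2\le T_kM_2^2$. Hence $\mathrm EN_k\le\eta_xM_1^2+\eta_yM_2^2=2M/k$.

Now apply (3) to $\Phi_k$ with $\theta=3/4$, and use (7) at $w_\theta$. The quadratic terms cancel, because $\frac16\cdot\frac9{16}=\frac14\cdot\frac38$. What remains is $\frac34\Phi_k(z^{k+1},w)\le N_k+\frac14\Phi_k(z^k,z^{k+1})$ for every $w\in Z$. ∎

The function $P+\rho\|\cdot-x^k\|^2$ is proper, lower semicontinuous and $\rho$-strongly convex. Let $p_k$ be its minimizer, so that $\gamma(x^k-p_k)\in\partial P(p_k)$.

**Theorem 2.** *Under Assumptions 1 and 3, Algorithm 2 satisfies*

$$\mathrm E\,\mathrm{dist}(0,\partial P(p_\tau))^2\le\gamma^2\,\mathrm E\|p_\tau-x^\tau\|^2\le\frac{\gamma\,[\,6\epsilon_0+16M(1+\ln K)\,]}K. \tag{8}$$

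*The right side is at most $\epsilon^2$ if $K\ge\max\{A\ln A,\ 1376\gamma\epsilon_0/(5\epsilon^2)\}$, where $A=1696\gamma M/\epsilon^2$. The least such $K$ costs $\sum_kT_k=\widetilde O(1/\epsilon^4)$ iterations.*

*Proof.* Let $d_k=\rho\|x^{k+1}-x^k\|^2$. For $k\ge2$, changing the center of the proximal term gives

$$\Phi_k(z^k,z^{k+1})=\Phi_{k-1}(z^k,z^{k+1})+\rho\|x^{k+1}-x^{k-1}\|^2-d_{k-1}-d_k\le\Gamma_{k-1}+d_{k-1}+d_k.$$

For $k=1$ the left side is at most $\epsilon_0$. Summing (6) over $k\le K$ therefore gives $3\sum\Gamma_k\le\epsilon_0+\sum\Gamma_k+2\sum d_k+4\sum N_k$, that is,

$$\sum_k(\Gamma_k-d_k)\le\frac{\epsilon_0}2+2\sum_kN_k. \tag{9}$$

Next, take $u=p_k$ in the definition of $\Gamma_k$. Using $f(p_k,y^{k+1})\le P(p_k)$, and then strong convexity at the minimizer $p_k$, we get

$$\Gamma_k-d_k\ge P(x^{k+1})-P(p_k)-\rho\|p_k-x^k\|^2\ge P(x^{k+1})-P(x^k)+\frac\rho2\|p_k-x^k\|^2.$$

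Sum over $k$, and note that $P(x^1)-P(x^{K+1})\le P(x^1)-f(x^{K+1},y^1)\le\epsilon_0$. With (9), this yields

$$\frac\rho2\sum_k\mathrm E\|p_k-x^k\|^2\le\frac{3\epsilon_0}2+4M(1+\ln K).$$

Multiplying by $4\gamma/K$ proves (8).

Finally, $(1+\ln K)/K$ is decreasing and at most $1$ for $K\ge1$. So $A(1+\ln K)/K\le3$ for the stated $K$: this is clear if $A\le3$, and otherwise the quantity is at most $(1+\ln A+\ln\ln A)/\ln A\le2$. The right side of (8) is then at most $(\frac{30}{1376}+\frac3{106})\epsilon^2\le\epsilon^2$. ∎

**SCSC Problems without Restarts.** If only the complexity in Corollary 1 is wanted, the stages and balls can be dropped as well. The next result concerns a different algorithm and uses none of the lemmas above. It combines the weights of Lacoste-Julien et al. [5], a strongly convex form of the auxiliary sequence of Nemirovski et al. [7], and an exponential moment bound in the spirit of [6]. Harvey et al. [2] proved the corresponding rate for minimization.

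**Theorem 3.** *Suppose Assumption 2 holds, and let $L=B_1^2/\mu+B_2^2/\lambda$. From any $z_1\in Z$, run*

$$x_{t+1}=\Pi_X\Big(x_t-\frac{4\,\mathcal G_{x,t}}{\mu(t+1)}\Big),\qquad y_{t+1}=\Pi_Y\Big(y_t+\frac{4\,\mathcal G_{y,t}}{\lambda(t+1)}\Big).$$

*For each $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathrm{Gap}\Big(\frac2{T(T+1)}\sum_{t=1}^Tt\,z_t\Big)\le\frac{4L\,(5+\ln(1/\delta))}{T+1}.$$

*Proof.* Rescale $x$ by $\sqrt\mu$ and $y$ by $\sqrt\lambda$. Then $\mu=\lambda=1$, $\|g_t\|^2\le L$ and $\|\Delta_t\|^2\le4L$. With $q(e,b)=\langle e,b\rangle-\frac14\|b\|^2$, the subgradient inequalities give

$$\Phi(z_t,w)\le q(g_t,z_t-w)+q(\Delta_t,z_t-w).$$

Let $\alpha_t=2/(t+1)$. For any vectors $c$ and $e$, put $c^+=(1-\alpha_t)c+\alpha_t(z_t-2e)$. Expanding $\|c^+-w\|^2$ gives

$$t\,q(e,z_t-w)=\tfrac{t(t-1)}8\|c-w\|^2-\tfrac{t(t+1)}8\|c^+-w\|^2+t(1-\alpha_t)\,q(e,z_t-c)+t\alpha_t\|e\|^2.$$

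Use this first with $e=g_t$ and $c=z_t$, for which $z_{t+1}=\Pi_Z(c^+)$. Use it again with $e=\Delta_t$ and $c=c_t$, where $c_1=z_1$ and $c_{t+1}=c_t^+$. Both sums telescope, and $t\alpha_t\le2$. So for all $w\in Z$,

$$\sum_{t\le T}t\,\Phi(z_t,w)\le10LT+Q,\qquad Q=\sum_{t\le T}t(1-\alpha_t)\,q(\Delta_t,z_t-c_t).$$

The vector $b=z_t-c_t$ is determined by the past, and $\langle\Delta_t,b\rangle$ is conditionally centered with range of length at most $2\sqrt L\|b\|$. Hoeffding's lemma states that $\mathrm Ee^{sV}\le e^{s^2\ell^2/8}$ for a centered $V$ with range of length $\ell$. Hence $\mathrm E_te^{s\,q(\Delta_t,b)}\le1$ for $0\le s\le1/(2L)$, and so $\mathrm Ee^{Q/(2LT)}\le1$. By Markov's inequality, $Q\le2LT\ln(1/\delta)$ with probability at least $1-\delta$. Divide by $T(T+1)/2$, apply Jensen's inequality, and take the supremum over $w$. ∎
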